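# Delay Compensation Needs Three Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delay compensation corrects a stale gradient by adding its square times the distance the model has since moved. Sun et al. (2026) analyze it under heavy-tailed noise, with a parameter so small that the mean compensation vanishes in the limit. The correction also feeds past steps into future ones through a heavy-tailed multiplier, and we ask how much delay this feedback can withstand. Let $\varepsilon$ be the compensation strength, and let the gradients have $\alpha$ moments. The worst-case critical delay is $\Theta(\varepsilon^{-\alpha/2})$ for $1<\alpha\le2$ and $\Theta(\varepsilon^{-(4-\alpha)/(6-2\alpha)})$ for $2<\alpha<3$. For $\alpha>3$ and nondegenerate noise it is infinite. Beyond the critical delay, the method can diverge exponentially on a smooth convex problem where the uncompensated method is stable. We also determine how much clipping removes the delay limit. Finally, we show that Clip$^2$ keeps the optimal heavy-tailed rate with polynomially more compensation and delay than were previously allowed.

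## 1 Introduction

In asynchronous training, a gradient reaches the server after the model has moved on. Delay compensation (DC) extrapolates it to the current model, using the squared stochastic gradient in place of the Hessian (Zheng et al., 2017). Sun et al. (2026) combine DC with client- and server-side clipping and prove the optimal rate under heavy-tailed noise. Their analysis treats the correction as a uniformly small perturbation. With compensation parameter $\lambda$ and a growing clipping threshold $u$, it requires $\lambda u^2=O(1)$.

This leaves open what the correction does when it is not negligible. Each step contains a random multiple of the sum of the preceding steps, and squaring halves the number of moments of that multiplier. We therefore ask: *how much delay can delay compensation itself tolerate, and how does this depend on the tail of the noise?*

One might expect the answer to change at two moments, where the Hessian estimate acquires a mean, or at four, where it acquires a variance. The delay limit in fact disappears at three.

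**Contributions.** (1) We determine the critical delay up to constants for every $\alpha>1$ other than $3$. We also locate the clipping threshold below which no delay is unstable, up to a constant for $\alpha\le2$ and up to logarithms for $2<\alpha<3$. (2) We show that the instability makes the actual iterates diverge almost surely on a one-dimensional convex problem. (3) We prove the optimal nonconvex rate for Clip$^2$ with non-vanishing compensation. With one gradient per server update, this squares the delay tolerance of Sun et al. and enlarges their range of $\lambda$ by a factor of order at least $T^{\alpha/(3\alpha-2)}$.

## 2 Related Work

**Asynchronous Heavy-Tailed Optimization.** With $\alpha\in(1,2]$ noise moments, the optimal rate for the gradient norm is $T^{-(\alpha-1)/(3\alpha-2)}$ (Zhang et al., 2020). Wu and Luo (2026) attain it asynchronously by normalizing and discarding old gradients. Erickson and Johansson (2026) and Zhu and Wu (2026) remove the maximum delay from the guarantees of clipped and plain asynchronous SGD. None of these methods has a compensation term.

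**Delay Compensation.** Zheng et al. (2017) analyze DC under boundedness assumptions, and Liu et al. (2024) report that it helps little in language-model training. The closest work to ours is Sun et al. (2026), whose algorithm we study. If the squared gradient is replaced by a constant, DC resembles the model mixing of Xie et al. (2019). Giladi et al. (2020) study the linear instability that curvature causes under delay, whereas ours needs no curvature. We know of no earlier determination of the delay at which DC becomes unstable under moment assumptions.

**Random Linear Recursions.** Our recursion is a random-coefficient autoregression, whose mean-square theory (Nicholls and Quinn, 1982) would require four gradient moments. Related recursions explain heavy tails of SGD iterates (Gürbüzbalaban et al., 2021). We borrow the fractional-moment method (Aizenman and Molchanov, 1993) and the energy argument of Nash (1958). Bounding a Lyapunov exponent through one polynomial coefficient is in the spirit of Herman (1983). Moment-dependent thresholds of a similar kind occur in pinning models (Lacoin and Sohier, 2017).

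**Notations.** The symbol $\odot$ is the coordinate-wise product, and $Clip(u,g)=\min\{1,u/\|g\|\}\,g$. The letters $c,C$ denote positive constants that may change from line to line.

## 3 Delay Compensation as a Feedback Loop

We take Clip$^2$ with DC from Sun et al. with buffer size $M=1$ and $K=1$ local step. At round $t$ the server receives a stochastic gradient $g_t$ computed at $x_{\tau_t}$. With $\gamma$ the product of the two learning rates, the update is

$$
x_t=x_{t-1}-\gamma\,Clip\big(\tilde u,\ \psi_t+\lambda\,\psi_t\odot\psi_t\odot S_t\big),\qquad \psi_t=Clip(u,g_t),\quad S_t=x_{t-1}-x_{\tau_t}.\tag{1}
$$

The choice $u=\tilde u=\infty$ is the method of Zheng et al. A finite $\tilde u$ caps every step and so would mask exponential growth. We set $\tilde u=\infty$ until Section 4.3.

**The Loop.** Let $\tau+1$ equally fast clients take turns, so that $\tau_t=t-1-\tau$, with $x_s=x_0$ for $s<0$. Consider one coordinate, clipped on its own. The steps $d_t=x_t-x_{t-1}$ satisfy

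$$
d_t=-a_t(d_{t-1}+\dots+d_{t-\tau})-\gamma\psi_t,\qquad a_t=\gamma\lambda\min\{|g_t|,u\}^2.\tag{2}
$$

With $X_t=(d_t,\dots,d_{t-\tau+1})$, this reads $X_t=A(a_t)X_{t-1}-\gamma\psi_te_1$ for a companion matrix $A(a)$.

We assume that the magnitudes $|g_t|$ are i.i.d. Their signs may depend on the model. This holds in the additive noise model of Sun et al. along any coordinate in which the objective has constant slope. It also holds everywhere in absolute-error linear regression, where $|g_t|$ is the magnitude of a feature. By Furstenberg and Kesten (1960), the growth rate

$$
\chi=\lim_{t\to\infty}\tfrac1t\,\mathbb E\log\|A(a_t)\cdots A(a_1)\|
$$

exists and is also the almost-sure limit. The loop is *stable* if $\chi<0$ and *unstable* if $\chi>0$.

**The Noise Class.** Let $\mathcal G_\alpha$ contain the laws with $\mathbb E|g|^\alpha\le D^\alpha$. For $\alpha>2$ we also require $\mathbb E\min\{g^2,D^2\}\ge\nu D^2$ for a fixed $\nu\in(0,1/4]$. Every nonzero law with $\alpha$ moments satisfies this for some $\nu$. Some such condition is needed, since the example of Appendix B.3 would otherwise be admissible for every $\alpha$.

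The *compensation strength* is $\varepsilon=\gamma\lambda D^2$. The *critical delay* $\tau_*$ is the least $\tau$ at which some law in $\mathcal G_\alpha$ is unstable.

## 4 Stability and Convergence Analysis

Proofs are in Appendix B, and Appendix A compares the results with prior work.

### 4.1 The Critical Delay

**Theorem 1.** *There are $c,C,\varepsilon_0>0$, depending only on $\alpha$ and $\nu$, such that the following holds for $0<\varepsilon\le\varepsilon_0$ and $u\in[D,\infty]$.*

*(a) Let $1<\alpha\le2$.*

- *If $\tau<\varepsilon^{-\alpha/2}$, every law in $\mathcal G_\alpha$ is stable.*
- *If $u\le D\varepsilon^{-1/2}$, no law is unstable at any delay.*
- *If $\tau\ge401\,\varepsilon^{-\alpha/2}$ and $u\ge3D\varepsilon^{-1/2}$, some law in $\mathcal G_\alpha$ is unstable.*

*(b) Let $2<\alpha<3$, and put $\tau_\alpha=\varepsilon^{-\frac{4-\alpha}{6-2\alpha}}$ and $u_\alpha=D\varepsilon^{-\frac1{6-2\alpha}}$.*

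- *If $\tau\le c\,\tau_\alpha$, or if $u\le c\,u_\alpha(\log\frac1\varepsilon)^{-\frac1{3-\alpha}}$, every law in $\mathcal G_\alpha$ is stable.*
- *If $\tau\ge C\tau_\alpha$ and $u\ge Cu_\alpha\,\tau/\tau_\alpha$, some law in $\mathcal G_\alpha$ is unstable.*

*(c) If $\alpha>3$, every law in $\mathcal G_\alpha$ is stable at every delay. If $\alpha=3$, this holds for $\tau\le\exp(c/\sqrt\varepsilon)$.*

In particular, without clipping,

$$
\tau_*\asymp\varepsilon^{-\alpha/2}\ \ (1<\alpha\le2),\qquad \tau_*\asymp\varepsilon^{-\frac{4-\alpha}{6-2\alpha}}\ \ (2<\alpha<3),\qquad \tau_*=\infty\ \ (\alpha>3).
$$

Lowering $u$ leaves the order of $\tau_*$ unchanged until $u$ reaches the order of $D\varepsilon^{-1/2}$ in case (a), or of $u_\alpha$ in case (b). Slightly below that level, $\tau_*$ is infinite.

**Remark 1.** The following heuristic explains the number three. On average, the loop spreads a perturbation around the ring of clients like heat. After $n\le(\varepsilon\tau)^2$ passes, the perturbation contributes about $1/n$ to $S_t$, for about $\sqrt n/\varepsilon$ rounds per pass. Hence about $n^{3/2}/\varepsilon$ gradients meet it at size $1/n$. Any one of them with $a_t\gg n$ restores it, which can have probability of order $(\varepsilon/n)^{\alpha/2}$. The expected number of restorations is $\varepsilon^{\alpha/2-1}n^{(3-\alpha)/2}$, which grows with $n$ exactly when $\alpha<3$.

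**Remark 2.** For fixed $\lambda$ and $\alpha<2$, the critical delay has order $\gamma^{-\alpha/2}$. With $\lambda=0$, the clipped method tolerates delays of order $1/\gamma$ (Theorem 3). *Under infinite variance, compensation can therefore reduce the tolerance to delay by a polynomial factor.*

### 4.2 Consequences for the Iterates

Let $Y\ge0$ have a nonzero law in $\mathcal G_\alpha$. At a point $x\in\mathbb R$, let the oracle draw a fresh $Y$. Independently of $Y$, it returns $+Y$ with probability $\frac12+\frac14\tanh x$ and $-Y$ otherwise. This is an unbiased gradient of the smooth convex function $F(x)=\frac12\mathbb E[Y]\log\cosh x$.

**Theorem 2.** *Run (2) with this oracle from any $x_0$.*

*(a) For the unstable laws constructed in Theorem 1, $\limsup_t\frac1t\log|x_t|\ge\chi>0$ almost surely. With $\lambda=0$ and everything else unchanged, the time averages of $\mathbb E|x_t|$ are bounded.*

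*(b) In the stable cases of Theorem 1(b,c), the time averages of $\mathbb E|x_t|^{\theta-1}$ are bounded for some $\theta>1$.*

### 4.3 Clip$^2$ with Non-Vanishing Compensation

We now allow any dimension, any smooth objective and arbitrary bounded delays. Clipping is in norm, as in the proofs of Sun et al.

Let $F$ be $L$-smooth, and let the time stamps be deterministic with $0\le t-1-\tau_t\le\tau$, where $\tau\ge1$. Let $g_t=\nabla F(x_{\tau_t})+\xi_t$. Given $\xi_1,\dots,\xi_{t-1}$, assume that $\xi_t$ has mean zero and $\mathbb E\|\xi_t\|^\alpha\le D^\alpha$. Enlarging $D$ if necessary, assume that $F(x_0)-\inf F\le D^2/L$.

**Theorem 3.** *Let $1<\alpha<2$ and $r=T^{1/(3\alpha-2)}$. Run (1) with $u=\tilde u=Dr$ and $\gamma=1/(Lr^\alpha)$. There are $c_0,C>0$, depending only on $\alpha$, such that if*

$$
\tau\le c_0\,r^\alpha,\qquad 0\le\lambda\le c_0\,\frac{L}{D^2}\,r^{\alpha-1}\tau^{-1/\alpha},
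$$

*then there is an event $\mathcal A$ with $\mathbb P(\mathcal A)\ge1-Cr^{\alpha-2}$ and*

$$
\frac1T\sum_{t=1}^T\mathbb E\big[\|\nabla F(x_{t-1})\|^2\,\mathbf 1_{\mathcal A}\big]\le CD^2\,T^{-\frac{2(\alpha-1)}{3\alpha-2}}.
$$

**Remark 3.** Sun et al. require $\tau=O(r^{\alpha/2})$, $\lambda=O(r^{-2})$ and a Lipschitz Hessian. Wherever the gradient is bounded, their curvature estimate $\lambda\,\mathbb E[\psi\odot\psi]$ is then $O(r^{-\alpha})$, so it tends to zero. Theorem 3 allows $\lambda D^\alpha u^{2-\alpha}$, the worst-case size of this estimate, to be of order $L$ at every admissible delay. For $\alpha\ge3/2$, it allows a constant $\lambda$ throughout their delay range. Their theorem also covers local steps and has no exceptional event.

## 5 Conclusion & Discussions

Delay compensation has a delay limit of its own, set by the tail of the gradient noise. In the worst case, finite variance does not remove this limit. More than three moments do, and so does sufficiently strong clipping.

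Our results concern $M=K=1$, and Theorem 1 assumes a constant delay and i.i.d. magnitudes. As usual in worst-case bounds, the unstable laws depend on the parameters. We have not determined the critical delay for a fixed law such as a Student distribution, or at $\alpha=3$. The logarithmic gap in the clipping threshold and the sharpness of the range of $\lambda$ in Theorem 3 also remain open.

## References

- M. Aizenman and S. Molchanov (1993). Localization at large disorder and at extreme energies. *Comm. Math. Phys.* 157.
- S. Erickson and M. Johansson (2026). Clipping makes distributed and federated asynchronous SGD robust to stragglers. arXiv:2606.13287.
- H. Furstenberg and H. Kesten (1960). Products of random matrices. *Ann. Math. Statist.* 31.
- N. Giladi, M. S. Nacson, E. Hoffer and D. Soudry (2020). At stability's edge. *ICLR*.
- M. Gürbüzbalaban, U. Şimşekli and L. Zhu (2021). The heavy-tail phenomenon in SGD. *ICML*.
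- M. Herman (1983). Une méthode pour minorer les exposants de Lyapounov. *Comment. Math. Helv.* 58.
- H. Lacoin and J. Sohier (2017). Disorder relevance without Harris criterion. *Electron. J. Probab.* 22.
- B. Liu et al. (2024). Asynchronous Local-SGD training for language modeling. arXiv:2401.09135.
- J. Nash (1958). Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.* 80.
- D. Nicholls and B. Quinn (1982). *Random Coefficient Autoregressive Models*. Springer.
- V. Oseledets (1968). A multiplicative ergodic theorem. *Trans. Moscow Math. Soc.* 19.
- J. Sun, D. Yao, X. Gong, T. Rabbani, M. Zaheer and T. Li (2026). Asynchronous heavy-tailed optimization. arXiv:2602.18002.
- B. von Bahr and C.-G. Esseen (1965). Inequalities for the $r$th absolute moment of a sum of random variables. *Ann. Math. Statist.* 36.
- Y. Wu and L. Luo (2026). Optimal asynchronous stochastic nonconvex optimization under heavy-tailed noise. arXiv:2601.19379.
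- C. Xie, S. Koyejo and I. Gupta (2019). Asynchronous federated optimization. arXiv:1903.03934.
- J. Zhang et al. (2020). Why are adaptive methods good for attention models? *NeurIPS*.
- S. Zheng et al. (2017). Asynchronous stochastic gradient descent with delay compensation. *ICML*.
- P. Zhu and X. Wu (2026). Delay-independent constant stepsizes suffice for pure asynchronous SGD. arXiv:2612.47628.

# Supplementary Materials

## A Result Comparison

Constants are omitted, $D=L=1$, and $r=T^{1/(3\alpha-2)}$.

| Result | Moments | Delay | Other condition | Conclusion |
|---|---|---|---|---|
| Sun et al., general bound | $1<\alpha<2$ | $\tau\lesssim1/(\gamma+\varepsilon u^2)$ | Lipschitz Hessian | convergence bound |
| Theorem 1(a) | $1<\alpha\le2$ | $\tau\lesssim\varepsilon^{-\alpha/2}$ | any $u$ | stable; sharp for $u\gtrsim\varepsilon^{-1/2}$ |
| Theorem 1(b) | $2<\alpha<3$ | $\tau\lesssim\tau_\alpha$ | any $u$ | stable; sharp for $u\gtrsim u_\alpha$ |
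| Theorem 1(c) | $\alpha>3$ | any | any $u$ | stable |
| Sun et al., tuned bound | $1<\alpha<2$ | $\tau\lesssim r^{\alpha/2}$ | $\lambda\lesssim r^{-2}$ | optimal rate |
| Theorem 3 | $1<\alpha<2$ | $\tau\lesssim r^{\alpha}$ | $\lambda\lesssim r^{\alpha-1}\tau^{-1/\alpha}$ | optimal rate on $\mathcal A$ |

## B Complete Proofs

In B.1–B.5 we rescale so that $D=1$. We write $\Pi_{t,s}=A(a_t)\cdots A(a_{s+1})$. Note that $A(a)=A(0)-a\,e_1\mathbf 1^\top$ and $S_t=\mathbf 1^\top X_{t-1}$.

For $\theta\in(1,2]$ we use the standard Euclidean inequality

$$
\|x+y\|^\theta\le\|x\|^\theta+\theta\|x\|^{\theta-2}\langle x,y\rangle+2\|y\|^\theta.\tag{3}
$$

For a fixed $x$ and martingale differences $\zeta_s$, it gives the inequality of von Bahr and Esseen (1965):

$$
\mathbb E\Big\|x+\sum_s\zeta_s\Big\|^\theta\le\|x\|^\theta+2\sum_s\mathbb E\|\zeta_s\|^\theta.\tag{4}
$$

**Lemma 1.** *Let $v,v_1,\dots,v_k$ be independent and uniform on $[1,2]$.*

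*(a) For $p\in\mathbb C$ and $q\in\mathbb R$, we have $\mathbb E\log|p+qv|\ge\log\max\{|p|,|q|\}-4$.*

*(b) If a real polynomial $P$ is affine in each $v_i$ and has coefficient $q$ on $v_1\cdots v_k$, then $\mathbb E\log|P|\ge\log|q|-2k$.*

*Proof.* The integral of $\log|s|$ over a unit interval is at least $\int_{-1/2}^{1/2}\log|s|\,ds>-2$. Hence $\mathbb E\log|p+qv|\ge\log|q|-2$. Applying this to one variable at a time gives (b). It also gives (a) when $|p|\le4|q|$. Otherwise $|p+qv|\ge|p|/2$. ∎

### B.1 The Averaged Loop

Fix $0<b\le1/2$ and put $\kappa=b\tau$. Consider $X_t=A(b)X_{t-1}$, that is,

$$
x_t=(1-b)x_{t-1}+b\,x_{t-1-\tau},\qquad t\ge1.\tag{5}
$$

Define

$$
\Phi_t=x_t+b\sum_{j=1}^\tau x_{t-j},\qquad W_t=\min_{m\in\mathbb R}\Big[(x_t-m)^2+b\sum_{j=1}^\tau(x_{t-j}-m)^2\Big].
$$

Then $W_t=W(X_t)$ for a positive definite quadratic form $W$. The *impulse solution* has $x_0=1$ and $x_s=0$ for $s<0$, so that $X_0=e_1$. We write $h_t$ for its values of $S_t$.

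**Lemma 2.** *Every solution of (5) has constant $\Phi_t$ and satisfies*

$$
W_{t-1}-W_t=b(1-b)S_t^2,\tag{6}
$$

$$
W_t\le\kappa b^2\Big(\sum_{t-\tau<s\le t}|S_s|\Big)^2\le2\kappa^2(W_{t-\tau}-W_t)\qquad(t\ge\tau).\tag{7}
$$

*For the impulse solution, $W_{n\tau}\le3/\sqrt{n+9}$.*

*Proof.* We have $\Phi_t-\Phi_{t-1}=d_t+bS_t=0$. The minimizer $m=\Phi_t/(1+\kappa)$ is therefore constant. After shifting it to zero,

$$
W_{t-1}-W_t=(1-b)x_{t-1}^2+bx_{t-1-\tau}^2-x_t^2=b(1-b)S_t^2.
$$

Let $\omega$ be the maximum minus the minimum of $x_{t-\tau},\dots,x_t$. Taking $m=x_t$ gives $W_t\le\kappa\omega^2$, and $\omega\le b\sum_{t-\tau<s\le t}|S_s|$. This is the first inequality in (7). The second follows from Cauchy–Schwarz and (6).

The impulse solution is nonnegative and has $\Phi_t=1$. Let $y_s$ be $x_s$ minus the minimum over the window. Then $0\le y_s\le\min\{x_s,\omega\}$, so

$$
y_t^2+b\sum_{j=1}^\tau y_{t-j}^2\le\omega\Phi_t=\omega.
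$$

Thus $W_t\le\omega$, and $\sum y_s^2\le\omega/b$ over the window. By Cauchy–Schwarz,

$$
\omega^2\le\sum_{t-\tau<s\le t}|y_s^2-y_{s-1}^2|\le2\Big(\frac\omega b\Big)^{1/2}\Big(b^2\sum_{t-\tau<s\le t}S_s^2\Big)^{1/2}.
$$

With (6), this gives $W_t^3\le\omega^3\le8(W_{t-\tau}-W_t)$. So $w_n=W_{n\tau}$ satisfies $w_n(1+w_n^2/8)\le w_{n-1}\le1$. This implies $w_n^{-2}\ge w_{n-1}^{-2}+1/9$, and the last claim follows. ∎

By (7), every solution $X_t$ decays exponentially.

**Lemma 3.** *Let $\kappa_1=\max\{\kappa,1\}$. With $C$ absolute and $C_\theta$ depending only on $\theta$,*

$$
b\sum_{t\ge1}|h_t|^\theta\le\begin{cases}C_\theta\,\kappa_1^{3-2\theta},&1<\theta<3/2,\\ C\log(2\kappa_1),&\theta=3/2,\\ C/(\theta-3/2),&3/2<\theta\le2.\end{cases}
$$

*Proof.* Use the last claim of Lemma 2 for $\lfloor n/2\rfloor$ windows and (7) for the remaining ones. By (6),

$$
\sum_{t>n\tau}h_t^2\le\frac{2W_{n\tau}}b\le\frac Cb\,n^{-1/2}e^{-cn/\kappa_1^2}.\tag{8}
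$$

Next let $q(z)=b/(1-(1-b)z)$. Let $f_m$ be the negative binomial mass function with generating function $q^m$. For the impulse solution,

$$
\sum_tx_tz^t=\frac1{1-(1-b)z-bz^{\tau+1}}=\frac1b\sum_{m\ge1}z^{(m-1)(\tau+1)}q(z)^m.
$$

We have $f_1\le b$, and $|q(e^{i\phi})|^2\le(1+\phi^2/(5b^2))^{-1}$ for $|\phi|\le\pi$. Fourier inversion for $m\ge2$ therefore gives $\max f_m\le Cb/\sqrt m$. Since $f_m$ is unimodal, its total variation is $2\max f_m$.

Only the terms with $m\le n$ contribute up to time $n\tau$, and $h_t=-(x_t-x_{t-1})/b$. Hence

$$
\sum_{t\le n\tau}|h_t|\le\frac2{b^2}\sum_{m\le n}\max f_m\le\frac{C\sqrt n}b.\tag{9}
$$

Hölder's inequality with (8) and (9) yields

$$
\sum_{n\tau<t\le2n\tau}|h_t|^\theta\le\Big(\sum|h_t|\Big)^{2-\theta}\Big(\sum h_t^2\Big)^{\theta-1}\le\frac Cb\,n^{3/2-\theta}e^{-c(\theta-1)n/\kappa_1^2}.
$$

Sum this over $n=1,2,4,\dots$. For $t\le\tau$ we have $h_t=(1-b)^{t-1}$, and these terms contribute at most $1/b$. ∎

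### B.2 Stability in Theorem 1

Here we omit the forcing term $-\gamma\psi_t$ in (2).

**The case $\alpha\le2$.** Put $\theta=\alpha/2\le1$. Subadditivity and independence give

$$
\mathbb E|d_t|^\theta\le\varepsilon^\theta\sum_{j=1}^\tau\mathbb E|d_{t-j}|^\theta.
$$

If $\tau\varepsilon^\theta<1$, these moments decay exponentially, and Jensen's inequality gives $\chi<0$.

If $\varepsilon u^2\le1$, then $x_t=(1-a_t)x_{t-1}+a_tx_{t-1-\tau}$ is a convex combination. All solutions are then bounded, so $\chi\le0$.

**The case $\alpha>2$.** Put $b=\mathbb Ea_1\in[\nu\varepsilon,\varepsilon]$. Fix $X_0$, and let $S_t^0$ come from the solution of (5) with the same initial state. By linearity,

$$
S_t=S_t^0-\sum_{1\le s<t}h_{t-s}(a_s-b)S_s.
$$

The summands are martingale differences. For $\theta\in(1,2]$ with $\mathbb Ea_1^\theta<\infty$, the moments $m_t=\mathbb E|S_t|^\theta$ are finite. By (4) and $\mathbb E|a_1-b|^\theta\le2\,\mathbb Ea_1^\theta$,

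$$
m_t\le|S_t^0|^\theta+4\,\mathbb E[a_1^\theta]\sum_{s<t}|h_{t-s}|^\theta m_s.
$$

Suppose that $\varrho:=4\,\mathbb E[a_1^\theta]\sum_t|h_t|^\theta<1$. Both $h_t$ and $S^0_t$ decay exponentially. So for some $\beta>1$ we have $4\,\mathbb E[a_1^\theta]\sum_t\beta^t|h_t|^\theta<1$ and $\sum_t\beta^t|S_t^0|^\theta<\infty$. Multiplying by $\beta^t$ and summing gives $\sum_t\beta^tm_t<\infty$. Since $d_t=-a_tS_t$, we conclude that

$$
\mathbb E\|\Pi_{t,0}\|^\theta\ \text{ decays exponentially},\tag{10}
$$

and hence $\chi<0$. It remains to check $\varrho<1$ with Lemma 3.

- For $2<\alpha<3$, take $\theta=\alpha/2$. Then $\varrho\le C\varepsilon^{\alpha/2-1}\max\{1,\varepsilon\tau\}^{3-\alpha}$, which is below $1$ when $\tau\le c\tau_\alpha$.
- For $\alpha=3$, take $\theta=3/2$. Then $\varrho\le C\sqrt\varepsilon\,\log(2+\varepsilon\tau)$.
- For $\alpha>3$, take $\theta=\min\{\alpha/2,2\}$. Then $\varrho\le C\varepsilon^{\theta-1}$ for every $\tau$.
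- For the clipping condition in (b), take $\theta=3/2+\delta$ with $\delta=1/\log(1/\varepsilon)$. Then $\mathbb Ea_1^\theta\le\varepsilon^\theta u^{2\theta-\alpha}$, so $\varrho\le C\sqrt\varepsilon\,u^{3-\alpha}(\varepsilon u^2)^\delta/\delta$. Since $u\le u_\alpha$, we have $(\varepsilon u^2)^\delta\le e^{1/(3-\alpha)}$. The stated bound on $u$ then gives $\varrho<1$. ∎

### B.3 Instability for $\alpha\le2$

Let $\tau\ge401\varepsilon^{-\alpha/2}$. Take independent variables $U_t$ uniform on $[0,1]$ and $v_t$ uniform on $[1,2]$. Set

$$
a_t=\rho_tv_t,\qquad \rho_t=\begin{cases}4,&\tau U_t\le50,\\(\tau U_t)^{-4},&\tau U_t>50,\end{cases}\qquad |g_t|=\sqrt{a_t/\varepsilon}.
$$

Then $\mathbb Ea_t^{\alpha/2}\le(400+2\int_{50}^\infty s^{-2}ds)/\tau\le\varepsilon^{\alpha/2}$, so the law lies in $\mathcal G_\alpha$. Since $a_t\le8$, clipping at $u\ge3\varepsilon^{-1/2}$ is inactive. Also $|1-a_t|\le7$, and

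$$
\mathbb E\log|1-a_t|\ge(50\log3-1)/\tau\ge50/\tau.
$$

Split time into blocks of length $m=\lfloor\tau/2\rfloor$. Let $t_i$ minimize $U_t$ in block $i$, and put $t_0=0$. Then $t_i-t_{i-1}\le\tau$. Since $\mathbb EU_{t_i}=1/(m+1)$, Jensen's inequality gives

$$
\mathbb E\log\rho_{t_i}\ge-4\,\mathbb E\log(1+\tau U_{t_i})\ge-4\log3.
$$

Start from $X_0=e_1$. Condition on all the $U_t$ and on all the $v_t$ other than $v_{t_1},\dots,v_{t_k}$. Then $d_{t_k}$ is affine in each remaining variable, and its top coefficient is

$$
(-1)^k\prod_{i=1}^k\rho_{t_i}\,\mathbf 1^\top\Pi_{t_i-1,\,t_{i-1}}e_1=(-1)^k\prod_{i=1}^k\Big(\rho_{t_i}\prod_{t_{i-1}<s<t_i}(1-a_s)\Big).
$$

The equality holds because the delayed value $x_{s-1-\tau}$ is zero for $\tau$ rounds after an impulse.

Apply Lemma 1(b). The inner products contain every round of the first $k$ blocks, except for the $k$ selected rounds and at most $m$ final ones. Therefore

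$$
\mathbb E\log|d_{t_k}|\ge k\Big(\frac{50m}\tau-\log7-4\log3-2\Big)-m\log7\ge7k-m\log7.
$$

As $d_{t_k}$ is a coordinate of $X_{km}$, we get $\chi\ge7/m>0$. ∎

### B.4 Instability for $2<\alpha<3$

**Proposition 1.** *There are absolute constants $\kappa_0,K_0\ge1$ with the following property. Let $b\le1/2$, $\kappa=b\tau\ge\kappa_0$ and $T_0=\tau\lceil\kappa^2\rceil$. Independently in each round, let $a_t=b+K_0\kappa^2v_t$ with probability $1/T_0$, where $v_t$ is uniform on $[1,2]$, and let $a_t=b$ otherwise. Then $\chi\ge1/T_0$.*

*Proof.* Write $A=A(b)$, and call a round with $a_t\ne b$ a spike. We construct a potential that increases in expectation from one spike to the next. The constants $C,C_0$ below do not depend on $K_0$.

*Step 1: a slowly decaying mode.* On the disc $|w-2\pi i|\le1$,

$$
\log\big(1+(e^{w/\tau}-1)/b\big)=w/\kappa+O(\kappa^{-2}).
$$

For large $\kappa_0$, the map $w\mapsto2\pi i-\log(1+(e^{w/\tau}-1)/b)$ therefore sends the disc into itself, and so has a fixed point $w$. This point satisfies $w(1+1/\kappa)=2\pi i+O(\kappa^{-2})$, so $\operatorname{Re}w=O(\kappa^{-2})$. Hence $\mu=e^{w/\tau}$ satisfies

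$$
\mu=1-b+b\mu^{-\tau},\qquad\mu\ne1,\qquad\big|\log|\mu|\big|\le C/T_0.
$$

Substitution shows that each step of (5) multiplies $x_t+b\sum_{j=1}^\tau\mu^{j-\tau-1}x_{t-j}$ by $\mu$. Constant sequences solve (5) and $\mu\ne1$, so this expression vanishes on them. It is therefore a linear functional $\ell(X_t)$, and

$$
\ell(AX)=\mu\,\ell(X),\qquad\ell(e_1)=1,\qquad|\ell(X)|\le C\sqrt{\kappa W(X)}.
$$

The last bound is Cauchy–Schwarz.

*Step 2: a norm.* Put $\|X\|_*=\sqrt{\kappa W(A^{T_0}X)}$. Lemma 2 and Step 1 give

$$
\|AX\|_*\le\|X\|_*,\qquad\|e_1\|_*\le\sqrt3,\qquad|\ell(X)|\le C\|X\|_*.\tag{11}
$$

*Step 3: a slowly decaying state has large $|S_t|$ in many rounds.* Let $H>0$, and suppose that $X\neq0$ and $\|A^{T_0}X\|_*\ge e^{-H}\|X\|_*$. Run (5) from $X$, and let $t$ be uniform on $\{T_0+1,\dots,2T_0\}$. By (6) and $bT_0\ge\kappa^3$,

$$
\mathbb ES_t^2\le2\|X\|_*^2/\kappa^4.
$$

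Apply the first inequality of (7) to each of the $\lceil\kappa^2\rceil$ consecutive windows in this range. Since $W$ is nonincreasing,

$$
\mathbb E|S_t|\ge\frac{\sqrt{W_{2T_0}}}{\kappa^{3/2}}\ge\frac{e^{-H}\|X\|_*}{\kappa^2}.
$$

By the Paley–Zygmund inequality, at least a fraction $e^{-2H}/8$ of these rounds satisfy

$$
|S_t|\ge e^{-H}\|X\|_*/(2\kappa^2).\tag{12}
$$

*Step 4: the potential.* Define $\Psi(X)=2\log|\ell(X)|-\log\|X\|_*$. Start from a state $X$ with $\ell(X)\ne0$. Let $\sigma$ be the time of the next spike, which is geometric with mean $T_0$. The state after that spike is

$$
X'=A^\sigma X-K_0\kappa^2v\,S_\sigma e_1.
$$

Put $J=\log\max\{1,\ K_0\kappa^2|S_\sigma|/|\ell(A^\sigma X)|\}$. Lemma 1(a) and (11) give

$$
\mathbb E\big[\log|\ell(X')|\ \big|\ \sigma\big]\ge\log|\ell(X)|+\sigma\log|\mu|+J-4,\qquad\|X'\|_*\le Ce^J\|A^\sigma X\|_*.
$$

In particular $\ell(X')\ne0$ almost surely, and

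$$
\mathbb E\Psi(X')-\Psi(X)\ge\mathbb EJ+\mathbb E\log\frac{\|X\|_*}{\|A^\sigma X\|_*}-C_0.\tag{13}
$$

Both random variables on the right are nonnegative. Set $H=4(C_0+1)$ and distinguish two cases.

- Suppose that $\|A^{T_0}X\|_*<e^{-H}\|X\|_*$. Then the second expectation is at least $H\,\mathbb P(\sigma\ge T_0)\ge C_0+1$.
- Otherwise Step 3 applies. Each $t\le2T_0$ has $\mathbb P(\sigma=t)\ge1/(16T_0)$, so (12) holds at $t=\sigma$ with probability at least $e^{-2H}/128$. On that event, (11) gives $J\ge\log(K_0e^{-H}/C)$. For a large absolute $K_0$, we obtain $\mathbb EJ\ge C_0+1$.

Thus the right side of (13) is at least $1$ for every such $X$.

*Step 5: conclusion.* Start from $e_1$, and let $\sigma_k$ be the time of the $k$th spike. By (11), $\Psi(X)\le\log\|X\|_*+C$. Hence $\mathbb E\log\|\Pi_{\sigma_k,0}\|\ge k-O(1)$ as $k\to\infty$.

The matrices that carry the state from one spike to the next are i.i.d. and bounded. By Furstenberg and Kesten, $\lim_k\frac1k\log\|\Pi_{\sigma_k,0}\|\ge1$ almost surely. Since $\sigma_k/k\to T_0$, we get $\chi\ge1/T_0$. ∎

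**Completion of Theorem 1(b).** Apply Proposition 1 with $b=\varepsilon/4$ and $|g_t|=\sqrt{a_t/\varepsilon}$. Then $|g_t|\ge1/2$, so the nondegeneracy condition holds. Since $1/T_0\le b/\kappa^3$,

$$
\mathbb E|g_t|^\alpha\le\frac14+\frac b{\kappa^3}\Big(\frac{3K_0\kappa^2}\varepsilon\Big)^{\alpha/2}\le\frac14+C\varepsilon^{1-\alpha/2}\kappa^{\alpha-3}.
$$

When $\tau$ exceeds a large multiple of $\tau_\alpha$, this is at most $1$ and $\kappa\ge\kappa_0$. Finally, $|g_t|\le C\sqrt\varepsilon\,\tau=Cu_\alpha\tau/\tau_\alpha$, so clipping is inactive. ∎

### B.5 Proof of Theorem 2

Constants in this subsection may depend on all parameters, but not on $t$.

**Part (b).** Take $\theta$ from (10). We have $\|X_t\|\le\gamma\sum_{s\le t}\|\Pi_{t,s}\|\,|\psi_s|$, and $|\psi_s|$ is independent of $\Pi_{t,s}$. Hence $\sup_t\mathbb E\|X_t\|^\theta<\infty$.

Define $\Phi_t$ with $b=\mathbb Ea_1$. Its increment $d_t+bS_t$ has a bounded $\theta$th moment and conditional mean

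$$
-\tfrac\gamma2\,\mathbb E[\min\{Y,u\}]\tanh x_{t-1-\tau}.
$$

Moreover, $|\Phi_{t-1}-(1+\kappa)x_{t-1-\tau}|\le C\|X_{t-1}\|$. So whenever $|\Phi_{t-1}|\ge C(1+\|X_{t-1}\|)$, the conditional mean is bounded away from zero and has the sign opposite to $\Phi_{t-1}$. By (3),

$$
\mathbb E|\Phi_t|^\theta\le\mathbb E|\Phi_{t-1}|^\theta-c\,\mathbb E|\Phi_{t-1}|^{\theta-1}+C.
$$

Summing over $t$ proves (b). For $\lambda=0$ and bounded $Y$, the same argument applies with $b=0$ and $\theta=2$. This proves the second claim of (a).

**Divergence in (a).** In both constructions, $Y_t$ and $a_t$ lie between positive constants. So the matrices and their inverses are bounded. Extend $(Y_t)$ to $t\in\mathbb Z$.

The theorem of Oseledets (1968) provides a stationary sequence of nonzero projections $P_t$ onto the fastest-growing subspace. They are functions of the magnitudes $(Y_t)$, and almost surely:

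- $P_tA(a_t)=A(a_t)P_{t-1}$ and $\|P_t\|=e^{o(t)}$;
- every singular value of $\Pi_{t,0}$ restricted to the range of $P_0$ is $e^{\chi t+o(t)}$.

Consequently,

$$
\Pi_{t,0}^{-1}P_tX_t=-\gamma\sum_{s=1}^t\psi_s\Pi_{s,0}^{-1}P_se_1
$$

converges to some $Z$. If $Z\ne0$, then $\|X_t\|\ge e^{\chi t-o(t)}$, which gives the claim. If $Z=0$, then for every $t$,

$$
\|P_tX_t\|\le Q_t:=\gamma\sum_{s>t}Y_s\|\Pi_{s,t}^{-1}P_se_1\|.\tag{14}
$$

The sequence $Q_t$ is finite, stationary and determined by the magnitudes. We show that (14) almost surely fails for some $t$.

The vectors $\Pi_{0,-j}e_1$ for $0\le j<\tau$ form a triangular basis. Since $P_0\neq0$, stationarity gives $\mathbb P(P_0e_1\ne0)>0$. On that event $\|\Pi_{k,0}P_0e_1\|\to\infty$, while the law of $Q_k$ does not depend on $k$. So for some fixed $k$, the event

$$
\gamma Y_t\|\Pi_{t+k,t}P_te_1\|>Q_{t+k}
$$

has positive probability. By ergodicity, it almost surely occurs on infinitely many disjoint intervals $[t,t+k]$.

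Condition on the magnitudes and on the past before such an interval. Take two sign patterns on the interval that differ only in their first sign. The resulting values of $P_{t+k}X_{t+k}$ are more than $2Q_{t+k}$ apart, so one of them violates (14). Each pattern has conditional probability at least $4^{-(k+1)}$. Hence (14) fails almost surely. ∎

### B.6 Proof of Theorem 3

Put $B=Dr^{1-\alpha}$ and $V=uB$. Then $L\gamma u=B$, $L\gamma V=B^2$ and $\gamma TB^2=D^2/L$. For $c_0\le1$, the hypotheses give

$$
L\gamma\tau\le c_0,\qquad\lambda V\gamma\tau^{1/\alpha}D\le c_0B,\qquad\lambda V\gamma\tau\le c_0.\tag{15}
$$

Below, $C$ depends only on $\alpha$, and $c_0$ is sufficiently small. We write $\mathbb E_t$ for expectation given $\xi_1,\dots,\xi_t$, and $\langle Z\rangle=\frac1T\sum_{t\le T}\mathbb EZ_t$.

**Stopping.** Write the step as $-\gamma(\psi_t+e_t)$, where $e_t$ is the effect of compensation. Clipping is $1$-Lipschitz and fixes $\psi_t$, so

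$$
\|e_t\|\le\min\{2u,\ \lambda\|\psi_t\|^2\|S_t\|\}.
$$

Let $\sigma$ be the first $t$ with $F(x_t)-\inf F>V/(8L)$. Freeze the process by setting $\psi_t=e_t=0$ for $t>\sigma$. Put

$$
y_t=\|\nabla F(x_{t-1})\|\,\mathbf 1\{t\le\sigma\},\qquad \bar\psi_t=\mathbb E_{t-1}\psi_t,\qquad \zeta_t=\psi_t-\bar\psi_t.
$$

For $t\le\sigma$, smoothness gives $\|\nabla F(x_{\tau_t})\|^2\le V/4\le u^2/4$. It follows that

- $\|\psi_t-g_t\|\le\|\xi_t\|\,\mathbf 1\{\|\xi_t\|>u/2\}$,
- $\|\psi_t\|\le\|\nabla F(x_{\tau_t})\|+\min\{\|\xi_t\|,u\}$,
- $\|\psi_t-\nabla F(x_{\tau_t})\|\le\|\xi_t\|$.

As in Sun et al., taking conditional moments yields

$$
\|\bar\psi_t-\nabla F(x_{\tau_t})\|\le2B,\qquad\mathbb E_{t-1}\|\psi_t\|^2\le3V,\qquad\mathbb E_{t-1}\|\zeta_t\|^\alpha\le(2D)^\alpha.
$$

**Windows.** Let $s_t=\max\{1,t-\tau\}$ and $I_t=\{s_t,\dots,t-1\}$. Let $Z_t$ be the largest norm of a sum of the $\zeta_s$ over a subinterval of $I_t$. Doob's inequality and (4) give

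$$
\mathbb E_{s_t-1}Z_t\le C\tau^{1/\alpha}D,\qquad\mathbb EZ_t^2\le C\tau V.
$$

Any two of $x_{s_t-1},\dots,x_{t-1}$ are within distance

$$
R_t=\gamma\Big(Z_t+\sum_{s\in I_t}\big(\|\bar\psi_s\|+\|e_s\|\big)\Big).
$$

Hence

$$
\mathbb E_{t-1}\|e_t\|\le3\lambda VR_t,\qquad\|\bar\psi_t\|\le y_t+LR_t+2B.\tag{16}
$$

Each round belongs to at most $\tau$ windows. Put $m^2=\langle\|\bar\psi\|^2\rangle$ and $\mathcal E^2=\langle y^2\rangle+B^2$.

**First moment.** By (15) and (16),

$$
\langle\|e\|\rangle\le3\lambda V\langle R\rangle\le3c_0\big(m+\langle\|e\|\rangle\big)+Cc_0B.
$$

Thus $\langle\|e\|\rangle\le Cc_0(m+B)$.

**Second moment.** Split $\sum_{I_t}\|e_s\|$ into its conditional means and a martingale, and use $\|e_s\|^2\le2u\|e_s\|$. This gives

$$
\langle R^2\rangle\le C\Big[\gamma^2\tau^2m^2+\gamma^2\tau V+\gamma^2\tau u\langle\|e\|\rangle+(\lambda V\gamma\tau)^2\langle R^2\rangle\Big].
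$$

Absorbing the last term gives $L^2\langle R^2\rangle\le CL\gamma\tau\,(m^2+B^2)$. By (16), $m^2\le C(\mathcal E^2+L^2\langle R^2\rangle)$. Since $L\gamma\tau\le c_0$, we obtain

$$
m\le C\mathcal E,\qquad L\langle R^2\rangle\le C\gamma\tau\,\mathcal E^2,\qquad\langle\|e\|\rangle\le Cc_0\mathcal E.\tag{17}
$$

**Mixed moment.** For $s\in I_t$ we have $y_t\le y_s+LR_t$. Therefore

$$
y_tR_t\le\gamma\,y_{s_t}Z_t+\gamma\sum_{s\in I_t}y_s\big(\|\bar\psi_s\|+\|e_s\|\big)+LR_t^2.
$$

The factor $y_{s_t}$ is known at time $s_t-1$, so the conditional first moment of $Z_t$ suffices for the first term. Also,

$$
\frac1T\sum_t\mathbb Ey_{s_t}\le\langle y\rangle+\frac{\tau y_1}T\le C\mathcal E,
$$

because $y_1\le\sqrt2D$ and $\tau D/T\le B$. With (15)–(17), we get

$$
\langle y\|e\|\rangle\le3\lambda V\langle yR\rangle\le Cc_0\mathcal E^2+3c_0\langle y\|e\|\rangle.
$$

Hence $\langle y\|e\|\rangle\le Cc_0\mathcal E^2$.

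**Descent.** For every $t$,

$$
\nabla F(x_{t-1})^\top\bar\psi_t\ge y_t^2-y_t(LR_t+2B)\ge\tfrac12y_t^2-L^2R_t^2-4B^2.
$$

Summing the smoothness inequality along the frozen process gives

$$
\frac{\mathbb EF(x_{T\wedge\sigma})-F(x_0)}{\gamma T}\le-\tfrac12\langle y^2\rangle+L^2\langle R^2\rangle+4B^2+\langle y\|e\|\rangle+L\gamma\big(3V+2u\langle\|e\|\rangle\big).
$$

By the preceding bounds, the right side is at most $-\frac14\langle y^2\rangle+CB^2$. Hence

$$
\mathbb E\big[F(x_{T\wedge\sigma})-\inf F\big]+\tfrac14\gamma T\langle y^2\rangle\le CD^2/L.
$$

This gives $\langle y^2\rangle\le CB^2$. Markov's inequality gives $\mathbb P(\sigma\le T)\le CD^2/V=Cr^{\alpha-2}$. On the event $\mathcal A=\{\sigma>T\}$ the frozen and original processes agree, which proves the theorem. ∎
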